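\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2.8cm,right=2.8cm,top=2.5cm,bottom=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hex}{\mathcal{H}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Almost exact quadrature: Minimal Marcinkiewicz--Zygmund systems and sphere packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral method of Wu and Yuan for the Allen--Cahn equation replaces quadrature exactness by a Marcinkiewicz--Zygmund condition whose constant $\eta$ tends to zero with the degree $N$. We determine how many nodes such a condition requires. On $\Sp^{d-1}$, $d\ge3$, if $\eta\to0$ and $\log(1/\eta)=o(N)$, then the least number of nodes of a positive-weight rule is asymptotic to $\rho_{d-1}\dim\PP_N$, where $\rho_{d-1}$ does not depend on how fast $\eta$ decays. The same law holds on every closed Riemannian manifold of dimension $d-1$ when $\eta$ decays at most polynomially. The number $1/\rho_{d-1}$ lies between the best lattice packing density and the Cohn--Elkies bound. The known sharp certificates, of which the planar one is recent and computer-assisted, then give $\rho_2=2\sqrt3/\pi$, $\rho_8=384/\pi^4$ and $\rho_{24}=12!/\pi^{12}$. On $\Sp^2$ this means about $1.1027N^2$ nodes, against the $4N^2/3$ that a parameter count predicts for exact rules. For integration against almost every density in a random family of real-analytic densities, we prove that exact rules need a constant factor more nodes than almost exact ones. For the uniform density this comparison remains open. Finally, on closed surfaces, asymptotically minimal rules are hexagonal near most points, and they cannot have equal weights unless the Euler characteristic vanishes.
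\end{abstract}

\textbf{Keywords: }{quadrature exactness, Marcinkiewicz--Zygmund, hyperinterpolation, spectral method, sphere packing, hexagonal lattice}

\section{Introduction}

A quadrature-based spectral method evaluates the nonlinear term at every node in every time step, so the number of nodes is a basic measure of its cost. Let $\PP_N$ be the space of polynomials of degree at most $N$ on $\Sp^{d-1}$, $d\ge3$, with the orthonormal basis of spherical harmonics $\{Y_{\ell,k}\}$. Nodes $x_j$ and weights $w_j>0$, $1\le j\le m$, define Sloan's hyperinterpolation operator \cite{Sloan}
\begin{equation*}
\mathcal{L}_Nu=\sum_{\ell\le N}\sum_k\Big(\sum_{j=1}^mw_ju(x_j)Y_{\ell,k}(x_j)\Big)Y_{\ell,k}.
\end{equation*}
For the Allen--Cahn equation $u_t=\nu^2\Delta u-(u^3-u)$, Wu and Yuan \cite{WY} studied the scheme
\begin{equation}\label{equ:scheme}
\frac{u^{n+1}-u^n}{\tau}=\nu^2\Delta u^{n+1}-\mathcal{L}_N\big((u^n)^3-u^n\big),\qquad u^0=\mathcal{L}_Nu_0.
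\end{equation}
Following An and Wu \cite{AW}, they dropped the classical requirement of exactness on $\PP_{2N}$ in favor of the Marcinkiewicz--Zygmund (MZ) condition
\begin{equation}\label{equ:MZ}
\Big|\sum_{j=1}^mw_j\chi(x_j)^2-\int\chi^2\dd\omega\Big|\le\eta\int\chi^2\dd\omega\qquad\forall\chi\in\PP_N,
\end{equation}
where $\omega$ is the surface measure. Exactness is the case $\eta=0$. Their $L^\infty$ stability and effective maximum principle hold when $\eta=\mathcal{O}(N^{-\varepsilon})$ with $\varepsilon>(d-1)/2$. In this paper, we find asymptotically the smallest rules of this kind.

\subsection{Motivations}

\noindent\textbf{Motivation I: The number of nodes for small $\eta$.} Any rule with $\eta<1$ has $m\ge\dim\PP_N$, and this bound can be approached if $\eta$ is allowed to approach one \cite{MOC}. For small $\eta$, the general constructions lose a power of $\eta$. Mesh norm criteria \cite{FM,MNW} use of the order of $(N/\eta)^{d-1}$ nodes, and spectral sparsification \cite{BSS} uses of the order of $N^{d-1}/\eta^2$. In the regime of \cite{WY}, both counts are far larger than that of an exact product rule. The constants $\eta$ of many standard rules were computed in \cite{ASV}, but to our knowledge the optimal leading constant in the node count was not known on any sphere of dimension at least two.

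\noindent\textbf{Motivation II: The cost of exactness.} Trefethen \cite{Tref} has argued that exactness is an unreliable guide to the design of quadrature rules. On spheres, one can ask whether giving it up saves nodes. An exact rule has $dm$ parameters and solves $\dim\PP_{2N}$ equations, which suggests
\begin{equation}\label{equ:count}
m\approx\frac1d\dim\PP_{2N}\sim\frac{2^{d-1}}{d}\dim\PP_N.
\end{equation}
On $\Sp^2$ this is McLaren's benchmark $4N^2/3$ \cite{McL}. Exact positive rules with about $13N^2/8$ nodes are constructed in \cite{CY}. In the other direction, Yudin's bound \cite{Yud} is about $1.0898N^2$; for later lower bounds see \cite{CY} and the account in \cite{Des}. We would like to know where almost exact rules fall in this range.

\noindent\textbf{Motivation III: Geometry and weights.} The experiments in \cite{WY} compare five families of points, all with equal weights. This raises the questions of what the best nodes look like and whether equal weights lose anything.

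\subsection{New results}

Since \cite{WY} also proposes extensions to other surfaces, we work in a slightly larger setting. Let $M$ be a closed connected smooth Riemannian manifold of dimension $q=d-1\ge2$ and volume $|M|$. Let $\PP_N$ be spanned by the eigenfunctions of $-\Delta$ with eigenvalue at most $N(N+q-1)$; on the sphere this is the space above. In \eqref{equ:MZ}, let $\omega$ be the volume measure multiplied by a smooth density $J>0$. We write $m_J(N,\eta)$ for the least number of nodes of a positive-weight rule satisfying \eqref{equ:MZ}.

Let $\Delta_q^{\rm lat}$ be the largest density of a lattice packing of balls in $\R^q$, and let $\Delta_q^{\rm LP}$ be the Cohn--Elkies bound, recalled in Section \ref{sec:packing}.

\begin{theorem}[Asymptotic number of nodes]\label{thm:main}
For each $q\ge2$ there is a constant $\rho_q$, with $1/\Delta_q^{\rm LP}\le\rho_q\le1/\Delta_q^{\rm lat}$, such that
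\begin{equation*}
\lim_{N\to\infty}\frac{m_J(N,\eta_N)}{\dim\PP_N}=\rho_q
\end{equation*}
whenever $\eta_N\to0$ and one of the following holds:
\begin{enumerate}
\item[\rm(I)] $\eta_N\ge N^{-A}$ for some fixed $A$ and all large $N$;
\item[\rm(II)] $M=\Sp^q$, $J$ is real-analytic, and $\log(1/\eta_N)=o(N)$.
\end{enumerate}
By the certificates quoted in Lemma \ref{lem:cert},
\begin{equation*}
\rho_2=\frac{2\sqrt3}{\pi}\approx1.1027,\qquad\rho_8=\frac{384}{\pi^4}\approx3.942,\qquad\rho_{24}=\frac{12!}{\pi^{12}}\approx518.2.
\end{equation*}
\end{theorem}

For example, the accuracies $\eta=1/\log N$ and $\eta=e^{-N/\log N}$ have the same leading cost on the sphere. The constant $\rho_q$ is smaller than the constant in \eqref{equ:count} in every dimension. Theorem \ref{thm:cost} shows that \eqref{equ:count} is a true asymptotic lower bound for exact rules when $J$ is a random analytic density, and that the range in (II) cannot in general be enlarged to exponential accuracy. Theorems \ref{thm:hex} and \ref{thm:equal} answer the questions of Motivation III on surfaces.

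Several ingredients have a history. The link between lattice sampling or lattice cubature and dense packings goes back to Petersen and Middleton \cite{PM} and to Sobolev \cite{SV}. The estimate $\rho_q\ge1/\Delta_q^{\rm LP}$ is a linear programming argument in the style of \cite{CE,Yud}. Its closest Euclidean relatives are the work of Cohen, Cohn and Viazovska on stealthy configurations \cite{CCV} and the study of exponential frames in \cite{Frames}. Passing from polynomials to band-limited functions by a local limit is also a known technique; see \cite{Huang}. Our contribution is the matching construction on curved spaces, the resulting limit law, and the results of Sections \ref{sec:cost} and \ref{sec:surface}.

\subsection{Outline}

Section \ref{sec:prelim} defines $\rho_q$ by a Euclidean problem and relates it to sphere packing. Section \ref{sec:law} proves Theorem \ref{thm:main} and applies it to the scheme \eqref{equ:scheme}. Section \ref{sec:cost} treats exact rules, and Section \ref{sec:surface} describes optimal rules on surfaces. Section \ref{sec:concl} collects the results and the remaining questions.

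\section{Preliminaries}\label{sec:prelim}

We use $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}\dd x$ and call $\supp\hat g$ the \emph{spectrum} of $g$. The open ball of radius $r$ about the origin is $B_r$. Convergence of measures on $\R^q$ means vague convergence. We write $\mathcal{O}(N^{-\infty})$ for a quantity that is $\mathcal{O}(N^{-A})$ for every $A$.

Fix an even Schwartz function $\kappa$ with spectrum in $B_1$ such that $\kappa(0)=1$ and $0<\kappa<1$ elsewhere. One may take $\hat\kappa$ proportional to $(a*a)e^{-|\xi|^2}$, where $a\ge0$ is an even bump function supported in $B_{1/2}$. We shall use Weyl's law and, on the sphere, a consequence of the addition theorem:
\begin{equation}\label{equ:weyl}
\dim\PP_N\sim\frac{|B_1|\,|M|}{(2\pi)^q}N^q,\qquad\|\chi\|_\infty^2\le\frac{\dim\PP_N}{|\Sp^q|}\|\chi\|_{L^2}^2\quad\forall\chi\in\PP_N(\Sp^q).
\end{equation}

\subsection{Exact rules on Euclidean space}

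Let $\G$ be the set of positive measures $\mu$ on $\R^q$ such that
\begin{equation}\label{equ:gap}
\int h\dd\mu=\int h\dd x\quad\text{for every Schwartz function $h$ with spectrum in $B_1$.}
\end{equation}
Testing with translates of $\kappa$ shows that unit balls have uniformly bounded mass. Hence $\G$ is compact. It is also invariant under rigid motions. Define
\begin{equation}\label{equ:sigma}
\sigma_q:=\sup_U\min_{\mu\in\G}\frac{\#(U\cap\supp\mu)}{|U|},\qquad\rho_q:=\frac{(4\pi)^q}{|B_1|}\sigma_q,
\end{equation}
where $U$ ranges over nonempty bounded open sets. By \eqref{equ:weyl},
\begin{equation}\label{equ:convert}
\rho_q\dim\PP_N\sim\sigma_q|M|(2N)^q.
\end{equation}
After a dilation, the definition gives the following for each $\lambda\ge1$ and each bounded open $U$. There is a positive measure that satisfies \eqref{equ:gap} with $B_\lambda$ in place of $B_1$, gives mass at most $C(q)$ to every unit ball, and has at most $\sigma_q\lambda^q|U|$ support points in $U$. We call it a \emph{$\lambda$-rule for $U$}.

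\subsection{Sphere packing bounds}\label{sec:packing}

Call a real Schwartz function $f=\hat g$ \emph{admissible} if $g\ge0$, $g(0)>0$, and $f(\xi)\le0$ for $|\xi|\ge1$. The Cohn--Elkies bound \cite{CE} is
\begin{equation*}
\Delta_q^{\rm LP}:=\inf_f\frac{|B_1|}{(4\pi)^q}\frac{f(0)}{g(0)}.
\end{equation*}

\begin{lemma}[\cite{OAI,Via,CKMRV}]\label{lem:cert}
For $q=2,8,24$, the infimum is attained by a radial admissible function and equals $\Delta_q^{\rm lat}$. The values are $\pi/(2\sqrt3)$, $\pi^4/384$ and $\pi^{12}/12!$, respectively.
\end{lemma}

The planar case is Theorem 1.1 of the preprint \cite{OAI}, whose proof uses interval arithmetic. The inequality $\rho_2\ge2\sqrt3/\pi$ and Section \ref{sec:surface} depend on it. Our upper bounds do not.

\begin{lemma}\label{lem:LP}
We have $1/\Delta_q^{\rm LP}\le\rho_q\le1/\Delta_q^{\rm lat}$.
\end{lemma}
\begin{proof}
Let $\Lambda^*$ be a lattice with minimal distance $1$ and covolume $V$, so that its packing density is $2^{-q}|B_1|/V$. Put $\Lambda=\{x:k\cdot x\in2\pi\mathbb{Z}\ \forall k\in\Lambda^*\}$. By Poisson summation, $(2\pi)^qV^{-1}\sum_{x\in\Lambda}\delta_x\in\G$. On average, a translate of $\Lambda$ has $(2\pi)^{-q}V|U|$ points in $U$. This proves the upper bound.

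Now let $f=\hat g$ be admissible and let $0\le\phi\in C_c^\infty(B_1)$, $\phi\ne0$. Choose $\mu\in\G$ with $n\le\sigma_q|B_R|$ support points in $B_R$, and put $\phi_R=\phi(\cdot/R)$ and $\mu_R=\phi_R\mu$. Keeping only the diagonal terms and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{equ:LP}
\frac{g(0)}{n}\hat\mu_R(0)^2\le\iint g(x-y)\dd\mu_R(x)\dd\mu_R(y)=(2\pi)^{-q}\int f|\hat\mu_R|^2\dd\xi.
\end{equation}
The convolution of $\mu_R$ with a Gaussian is bounded and has integral $\mathcal{O}(R^q)$. Therefore
\begin{equation}\label{equ:localL2}
\int_{B_2}|\hat\mu_R|^2\dd\xi\le CR^q.
\end{equation}
Fix $0<\delta<1$. The function $\phi_R$ differs by $\mathcal{O}(R^{-\infty})(1+|x|)^{-q-1}$ from a Schwartz function with spectrum in $B_\delta$. Thus \eqref{equ:gap} gives $\hat\mu_R=\hat\phi_R+\mathcal{O}(R^{-\infty})$ on $B_{1-\delta}$. We also have $f\le C\delta$ on $B_1\setminus B_{1-\delta}$. Divide \eqref{equ:LP} by $R^q$ and let $R\to\infty$, then $\delta\to0$, to obtain
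\begin{equation*}
g(0)\Big(\int\phi\Big)^2\le\sigma_q|B_1|f(0)\int\phi^2.
\end{equation*}
Letting $\phi$ increase to the indicator function of $B_1$ gives $\sigma_q\ge g(0)/f(0)$.
\end{proof}

\subsection{Local limits of MZ systems}

For $\varphi\in C_c^\infty(\R)$, the operator $\varphi(-N^{-2}\Delta)$ is a semiclassical pseudodifferential operator, microsupported where the squared Riemannian length of the covector lies in $\supp\varphi$; see \cite[Chapter 14]{Zw}. Composing it with operators of disjoint microsupport gives the following standard statement. Here $\mathcal{P}_N$ is the orthogonal projection onto $\PP_N$ for the volume measure.

\begin{lemma}\label{lem:freq}
Let $0<\epsilon<1/4$. Take a chart in which Riemannian and Euclidean lengths agree up to a factor $1+\epsilon$, and a smooth $\zeta$ compactly supported in it. For every $s$:
\begin{enumerate}
\item[\rm(i)] if $\chi\in\PP_N$, the part of $\zeta\chi$ with frequencies outside $B_{(1+2\epsilon)N}$ has $H^s$ norm $\mathcal{O}(N^{-\infty})\|\chi\|_{L^2}$;
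\item[\rm(ii)] if $h\in L^2(\R^q)$ has spectrum in $B_{(1-2\epsilon)N}$, then $\|\zeta h-\mathcal{P}_N(\zeta h)\|_{H^s}=\mathcal{O}(N^{-\infty})\|h\|_{L^2}$.
\end{enumerate}
For a fixed $\zeta$, the estimates are uniform over normal coordinate charts of a fixed small radius.
\end{lemma}

Let $o$ be an orthonormal frame at $x\in M$, with normal coordinates $\exp_o$, and fix $r_0>0$ below the injectivity radius. Given a rule for $\PP_N$, put $t=2N$ and
\begin{equation*}
\mu_{N,o}:=\frac{t^q}{J(x)}\sum_{\dist(x_j,x)<r_0}w_j\,\delta_{t\exp_o^{-1}(x_j)}.
\end{equation*}
Averages over $o$ refer to the natural probability measure on the frame bundle.

\begin{lemma}\label{lem:limit}
Consider rules with $m_N$ nodes and constants $\eta_N\to0$, along any sequence $N\to\infty$. The measures $\mu_{N,o}$ give uniformly bounded mass to unit balls. For any frames $o_N$, every limit point of $\mu_{N,o_N}$ belongs to $\G$. For a bounded open set $U$, the average of $\#(U\cap\supp\mu_{N,o})$ is at most $(1+o(1))m_N|U|/(|M|t^q)$.
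\end{lemma}
\begin{proof}
Taking $\chi=1$ in \eqref{equ:MZ} bounds $\sum_jw_j$. Let $a$ be a Schwartz function with spectrum in $B_{1/2}$. Then $h=a(t\,\cdot)$ satisfies Lemma \ref{lem:freq}(ii) for some $\epsilon$. Choose a real $\zeta$ of small support with $\zeta=1$ near $0$. Applying \eqref{equ:MZ} to the real and imaginary parts of $\mathcal{P}_N(\zeta h)$ gives, uniformly in $o$,
\begin{equation*}
\int\zeta(y/t)^2|a(y)|^2\dd\mu_{N,o}(y)\to\int|a|^2\dd y.
\end{equation*}
With $a=\kappa(\cdot/2)$, this shows that every ball of radius $1/t$ in $M$ carries weight $\mathcal{O}(t^{-q})$. The first assertion follows.

A limit point $\mu$ therefore satisfies $\int|a|^2\dd\mu=\int|a|^2\dd y$ for all such $a$. Polarizing with the functions $\kappa(\delta y)e^{\pm i\xi\cdot y/2}$, we obtain
\begin{equation*}
\int\kappa(\delta y)^2e^{i\xi\cdot y}(\mathrm{d}\mu-\m{d}y)=0,\qquad|\xi|<1-2\delta.
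\end{equation*}
Integrate against a function of $\xi$ in $C_c^\infty(B_1)$ and let $\delta\to0$ to get \eqref{equ:gap}.

Finally, a given node lies in $\exp_o(U/t)$ with probability $(1+o(1))|U|/(|M|t^q)$, uniformly in its position.
\end{proof}

\section{The asymptotic number of nodes}\label{sec:law}

Theorem \ref{thm:main} follows from Lemmas \ref{lem:cert} and \ref{lem:LP} and the three theorems of this section.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\epsilon>0$ there is $\eta_0>0$ such that $m_J(N,\eta)\ge(\rho_q-\epsilon)\dim\PP_N$ whenever $0\le\eta\le\eta_0$ and $N\ge1/\eta_0$.
\end{theorem}
\begin{proof}
Otherwise, by \eqref{equ:convert}, there are rules with $\eta_N\to0$ and $m_N\le s|M|t^q$ for some $s<\sigma_q$. Fix a bounded open set $U$. By Lemma \ref{lem:limit}, we can choose frames for which $\mu_{N,o_N}$ has at most $(s+o(1))|U|$ support points in $U$. A limit point lies in $\G$ and has at most $s|U|$ support points there. Since $U$ is arbitrary, this contradicts \eqref{equ:sigma}.
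\end{proof}

\subsection{The case of polynomial accuracy}

We place an exact Euclidean rule on each of many small patches and taper its weights in a thin overlap.

\begin{theorem}[Upper bound on closed manifolds]\label{thm:manifold}
For every $A>0$, $m_J(N,N^{-A})\le(\rho_q+o(1))\dim\PP_N$.
\end{theorem}
\begin{proof}
Fix $0<\epsilon<1/4$. Smoothing a fine triangulation gives real smooth functions $\zeta_i$ with $\sum_i\zeta_i^2=1$. They are compactly supported in chart domains $U_i\subset\R^q$ as in Lemma \ref{lem:freq}, with $\sum_i|U_i|\le(1+C\epsilon)|M|$. Let $J_i$ be the density of $\omega$ in the $i$th chart. Let $\mu_i$ be a $\lambda$-rule for $U_i$, where $\lambda=2(1+3\epsilon)N$. The rule $\sum_i\zeta_i^2J_i\mu_i$, transported to $M$, has at most $(1+C\epsilon)\sigma_q|M|(2N)^q$ nodes.

Let $\chi\in\PP_N$ have norm one. By Lemma \ref{lem:freq}(i), $\zeta_iJ_i^{1/2}\chi=h_i+e_i$, where $h_i$ is a Schwartz function with spectrum in $B_{\lambda/2}$ and $\|e_i\|_{H^q}=\mathcal{O}(N^{-\infty})$. The measure $\mu_i$ integrates $|h_i|^2$ exactly. Sobolev embedding on unit balls gives $\|e_i\|_{L^2(\mu_i)}\le C\|e_i\|_{H^q}$. Summing over $i$, we find that \eqref{equ:MZ} holds with $\eta=\mathcal{O}(N^{-\infty})$. Since $\epsilon$ is arbitrary, the theorem follows.
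\end{proof}

\subsection{The case of subexponential accuracy}

On the sphere we can reach much smaller $\eta$, because spherical polynomials are exactly band-limited in normal coordinates. Up to a rotation, the exponential map and its Jacobian are
\begin{equation*}
E(y)=\Big(\frac{\sin|y|}{|y|}\,y,\ \cos|y|\Big),\qquad j(y)=\Big(\frac{\sin|y|}{|y|}\Big)^{q-1},\qquad y\in\R^q.
\end{equation*}
By the Paley--Wiener--Schwartz theorem, $\cos|y|$ and $\sin|y|/|y|$ have spectrum in $\overline{B}_1$. So does each component of $E$. Hence
\begin{equation}\label{equ:band}
p\in\PP_t\quad\Longrightarrow\quad(p\circ E)\,j\ \text{ is bounded and has spectrum in }\overline{B}_{t+q-1}.
\end{equation}
We need two cutoffs that are compatible with this property.

\begin{lemma}\label{lem:partition}
Let $0<\delta\le r\le1/2$ and $n\ge1$. There are at most $Cr^{-q}$ open sets $\Omega_i\subset\Sp^q$, each in a cap of radius $2r$, and nonnegative $p_i\in\PP_{2n}$ such that
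\begin{equation*}
\sum_ip_i=1,\qquad\sum_i|\Omega_i|\le(1+C\delta/r)|\Sp^q|,\qquad p_i\le Cn^qe^{-2n\delta}\ \text{ outside }\Omega_i.
\end{equation*}
\end{lemma}
\begin{proof}
Let $V_i$ be the Voronoi cells of a maximal $r$-separated set $\{z_i\}$, and let $\Omega_i$ be the open $\delta$-neighborhood of $V_i$. A point of $\Omega_i\setminus V_i$ is within $\delta$ of the bisector of $z_i$ and some $z_l$ with $\dist(z_i,z_l)\le3r$. There are boundedly many such $l$. Thus $|\Omega_i\setminus V_i|\le C\delta r^{q-1}$, which gives the volume bound.

With $T_{2n}$ the Chebyshev polynomial, set
\begin{equation*}
W(\cos\theta)=T_{2n}\Big(\frac{\cos(\theta/2)}{\cos(\delta/2)}\Big),\qquad p_i(x)=\frac{\int_{V_i}W(x\cdot z)^2\dd z}{\int_{\Sp^q}W(x\cdot z)^2\dd z}.
\end{equation*}
The polynomial $W$ has degree $n$ and satisfies $|W(\cos\theta)|\le1$ for $\delta\le\theta\le\pi$. Since $\sec(\delta/2)\ge\cosh(\delta/2)$, we have $W(1)\ge e^{n\delta}/2$. The denominator is independent of $x$, and by \eqref{equ:weyl} it is at least $|\Sp^q|W(1)^2/\dim\PP_n$. The remaining assertions follow.
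\end{proof}

\begin{lemma}\label{lem:beta}
For $n\ge1$ there is a Schwartz function $0\le\beta\le1$ with spectrum in $B_n$ such that $1-\beta\le Ce^{-cn}$ on $B_1$ and $\beta(y)\le Ce^{-cn}|y|^{-q-1}$ outside $B_3$.
\end{lemma}
\begin{proof}
Take $\beta=(1_{B_2}*\kappa^n)/\int\kappa^n$. We have $\int\kappa^n\ge cn^{-q/2}$. Outside $B_1$, we have $\kappa^n\le\vartheta^{n-1}\kappa$ with a fixed $\vartheta<1$. Both bounds follow.
\end{proof}

\begin{lemma}\label{lem:rule}
There are $c,C>0$, depending only on $q$, with the following property. If $t\ge2$ and $\log t\le L\le ct$, then some positive rule with at most $(1+C(L/t)^{2/5})\sigma_q|\Sp^q|t^q$ nodes satisfies
\begin{equation*}
\Big|\sum_jw_jp(x_j)-\int_{\Sp^q}p\dd x\Big|\le e^{-L}\|p\|_\infty\qquad\forall p\in\PP_t.
\end{equation*}
\end{lemma}
\begin{proof}
Step 1: The rule. For a large constant $K$, put
\begin{equation*}
\epsilon=(L/t)^{2/5},\quad r=\epsilon^{1/2},\quad\delta=\epsilon^{3/2},\quad n=\lceil K\epsilon t\rceil,\quad\lambda=t+3n+q.
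\end{equation*}
Then $n\ge n\delta\ge KL$. Apply Lemmas \ref{lem:partition} and \ref{lem:beta}. Let $E_i$ be the exponential map at $z_i$ and let $U_i=E_i^{-1}(\Omega_i)\cap B_\pi$, so that $U_i\subset B_{2r}\subset B_1$. Choose a $\lambda$-rule $\mu_i$ for $U_i$. For each $y\in U_i\cap\supp\mu_i$, take
\begin{equation*}
\text{the node }E_i(y)\quad\text{with the weight}\quad p_i(E_i(y))\,j(y)\,\mu_i(\{y\}).
\end{equation*}
Since $|U_i|\le(1+Cr^2)|\Omega_i|$, the number of nodes is at most
\begin{equation*}
\sigma_q\lambda^q(1+Cr^2)(1+C\delta/r)|\Sp^q|\le(1+C_K\epsilon)\sigma_q|\Sp^q|t^q.
\end{equation*}

Step 2: The error. Let $\|p\|_\infty\le1$ and $F_i=((pp_i)\circ E_i)\,j$, so that $|F_i|\le1$. By \eqref{equ:band}, $F_i\beta$ is a Schwartz function with spectrum in $B_\lambda$. Hence
\begin{equation*}
\int F_i\beta\dd\mu_i=\int F_i\beta\dd y.
\end{equation*}
For either measure, replacing $F_i\beta$ by $F_i1_{U_i}$ changes the integral by at most $C(n^qe^{-2n\delta}+e^{-cn})$. Indeed, $1-\beta$ is small on $U_i$, $p_i\circ E_i$ is small on $B_3\setminus U_i$, and $\beta$ is small outside $B_3$. The integral $\int_{U_i}F_i\dd y=\int_{\Omega_i}pp_i\dd x$ differs from $\int_{\Sp^q}pp_i\dd x$ by a quantity with the same bound. After summation over $i$, the error is at most
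\begin{equation*}
Ct^q\big((Kt)^qe^{-2KL}+e^{-cKL}\big).
\end{equation*}
Because $L\ge\log t\ge\log2$, this is at most $e^{-L}$ once $K=K(q)$ is large enough.
\end{proof}

\begin{theorem}[Upper bound on spheres]\label{thm:sphere}
Let $M=\Sp^q$ and let $J$ be real-analytic. There are $c,C>0$ such that, for $N\ge2$ and $0<\eta<1$ with $\log(N/\eta)\le cN$,
\begin{equation*}
m_J(N,\eta)\le\bigg(1+C\Big(\frac{\log(N/\eta)}{N}\Big)^{2/5}\bigg)\rho_q\dim\PP_N.
\end{equation*}
The bound is achieved by a rule that integrates constants exactly.
\end{theorem}
\begin{proof}
Let $L=K\log(N/\eta)$ with $K$ a large constant. By analyticity, $J$ is uniformly within $e^{-L}$ of a polynomial of degree $l\le CL$. Take the rule of Lemma \ref{lem:rule} with $t=2N+l$, and multiply its weights by $J(x_j)$. For $\chi\in\PP_N$, the left-hand side of \eqref{equ:MZ} is at most
\begin{equation*}
Ce^{-L}\|\chi\|_\infty^2\le CN^qe^{-L}\int\chi^2\dd\omega\le\frac\eta3\int\chi^2\dd\omega.
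\end{equation*}
Rescaling the weights to have the correct sum gives a constant at most $\eta$. The node count follows from Lemma \ref{lem:rule}, since on the sphere the relative error in \eqref{equ:convert} is $\mathcal{O}(1/N)$.
\end{proof}

\begin{remark}
On $\Sp^2$, each $\mu_i$ can be taken to be a translate of a hexagonal lattice with spacing $4\pi/(\sqrt3\lambda)$. No system of equations has to be solved to obtain the nodes or the weights.
\end{remark}

\subsection{Application to the Allen--Cahn scheme}

\begin{corollary}\label{cor:AC}
Let $M=\Sp^{d-1}$ and $J=1$. Every family of positive rules with $\eta=\mathcal{O}(N^{-\varepsilon})$, $\varepsilon>0$, has at least $(\rho_{d-1}-o(1))\dim\PP_N$ nodes. Conversely, for large $N$ there are rules with at most $(\rho_{d-1}+CN^{-1/5})\dim\PP_N$ nodes and the following properties.
\begin{enumerate}
\item They satisfy Assumption 1.1 of \cite{WY} with $\eta=e^{-\sqrt N}$, and hence the quadrature hypotheses of Theorems 3.1--3.3 there.
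\item Let $u_0$ be smooth, and let $U^n$ solve \eqref{equ:scheme} with $\mathcal{L}_N$ replaced by the identity. For fixed $\tau,\nu,n,s$, we have $\|u^n-U^n\|_{H^s}=\mathcal{O}(N^{-\infty})$.
\end{enumerate}
\end{corollary}
\begin{proof}
The node counts come from Theorems \ref{thm:lower} and \ref{thm:sphere}. The rules are positive, exact on constants and convergent on polynomials, so they converge on all continuous functions. This proves the first property.

By \eqref{equ:MZ}, $\|\mathcal{L}_N\chi-\chi\|_{L^2}\le\eta\|\chi\|_{L^2}$ on $\PP_N$, and $\|\mathcal{L}_Nh\|_{L^2}\le C\|h\|_\infty$ for continuous $h$. Suppose that $h$ is smooth and $\|h_N-h\|_\infty=\mathcal{O}(N^{-\infty})$. Comparing with $\chi=\mathcal{P}_Nh$ and using $\|\cdot\|_{H^s}\le CN^s\|\cdot\|_{L^2}$ on $\PP_N$, we get $\|\mathcal{L}_Nh_N-h\|_{H^s}=\mathcal{O}(N^{-\infty})$ for every $s$. Since $(I-\tau\nu^2\Delta)^{-1}$ is a contraction on $H^s$, the second property follows by induction on $n$.
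\end{proof}

\section{The cost of quadrature exactness}\label{sec:cost}

Ball's bound $\Delta_q^{\rm lat}\ge2^{1-q}(q-1)\sum_{k\ge1}k^{-q}$ \cite{Ball} and Lemma \ref{lem:LP} imply
\begin{equation}\label{equ:strict}
\rho_{d-1}<\frac{2^{d-1}}{d}\qquad\text{for every }d\ge3.
\end{equation}
The ratio of the right-hand side to the left is about $1.21$ on $\Sp^2$, $7.2$ on $\Sp^8$ and $1295$ on $\Sp^{24}$. By Klartag's bound $\Delta_q^{\rm lat}\ge cq^22^{-q}$ \cite{Kl}, it tends to infinity with $d$.

We now show that \eqref{equ:strict} is a real saving for typical densities. Such densities occur when a surface integral is pulled back to the sphere, as suggested in \cite{WY}. For $a>0$, let
\begin{equation}\label{equ:random}
J=1+b\sum_{\ell\ge1}\sum_ke^{-a\ell}X_{\ell,k}Y_{\ell,k},
\end{equation}
where the $X_{\ell,k}$ are independent and uniform on $[-1,1]$, and $b>0$ is so small that always $|J-1|\le1/2$. Every such $J$ is real-analytic, so Theorem \ref{thm:main}(II) applies to it.

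\begin{theorem}[Exact rules for random analytic densities]\label{thm:cost}
For the density \eqref{equ:random} on $\Sp^{d-1}$, almost surely, for every $c>2a$,
\begin{equation*}
\liminf_{N\to\infty}\frac{m_J(N,e^{-cN})}{\dim\PP_N}\ge\Big(1-\frac{2a}{c}\Big)\frac{2^{d-1}}{d}.
\end{equation*}
In particular, almost surely, $\liminf_{N\to\infty}m_J(N,0)/\dim\PP_N\ge2^{d-1}/d>\rho_{d-1}$.
\end{theorem}
\begin{proof}
We use a metric entropy argument of the classical kind.

Step 1: Moments. Let $\mathcal{R}(p)=\sum_jw_jp(x_j)-\int p\dd\omega$ be the error of a rule satisfying \eqref{equ:MZ}. For $\ell\le2N$, the harmonic $h_\ell=(x\cdot e_1+ix\cdot e_2)^\ell$ is a product of two complex polynomials of degree at most $N$ and modulus at most one. By polarization, $|\mathcal{R}(h_\ell\circ O)|\le C\eta$ for every rotation $O$. Let $Z(d,\ell)$ be the dimension of the space of harmonics of degree $\ell$. Schur orthogonality gives
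\begin{equation*}
\int_{SO(d)}|\mathcal{R}(h_\ell\circ O)|^2\dd O=\frac{\|h_\ell\|_{L^2}^2}{Z(d,\ell)}\sum_k|\mathcal{R}(Y_{\ell,k})|^2.
\end{equation*}
Since $\|h_\ell\|_\infty=1$, the addition theorem gives $\|h_\ell\|_{L^2}^2\ge|\Sp^{d-1}|/Z(d,\ell)$. Thus $|\mathcal{R}(Y_{\ell,k})|\le CZ(d,\ell)\eta$.

Step 2: Counting. Let $D=\dim\PP_{2N}$, $m\le D$ and $\eta=e^{-cN}$. The weights of an admissible rule lie in a fixed interval $[0,C]$. The set $([0,C]\times\Sp^{d-1})^m$ has an $\eta$-net with at most $(C/\eta)^{dm}$ points. If $m_J(N,\eta)\le m$, then by Step 1 some point of this net satisfies
\begin{equation*}
\Big|\sum_jw_jY_{\ell,k}(x_j)-be^{-a\ell}X_{\ell,k}\Big|\le N^C\eta\qquad\text{for }1\le\ell\le2N\text{ and all }k.
\end{equation*}
By independence and the union bound, this has probability at most
\begin{equation*}
(C/\eta)^{dm}\big(b^{-1}N^C\eta e^{2aN}\big)^{D-1}=\exp\big(cN\,dm-(c-2a)ND+o(ND)\big).
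\end{equation*}
These probabilities are summable in $N$ if $dm\le(1-2a/c-\epsilon)D$ with $\epsilon>0$ fixed. Apply the Borel--Cantelli lemma for rational $c$ and $\epsilon$, and use monotonicity in $c$ and $D\sim2^{d-1}\dim\PP_N$. The last assertion follows on letting $c\to\infty$.
\end{proof}

\begin{remark}
Given $c>0$, we can take $a$ so small that the first bound exceeds $\rho_{d-1}$. Hence, for no $c>0$ does the conclusion of Theorem \ref{thm:main} hold with $\eta_N=e^{-cN}$ for all analytic densities.
\end{remark}

\section{Refined results on surfaces}\label{sec:surface}

In this section $q=2$ and $J=1$. Let $\Lambda^*$ be the hexagonal lattice with minimal distance one, and define $\Lambda$ as in the proof of Lemma \ref{lem:LP}. Its covolume is $v=8\pi^2/\sqrt3=1/\sigma_2$. Let $\Hex\subset\G$ be the compact set of images of $v\sum_{x\in\Lambda}\delta_x$ under rigid motions. By Lemma \ref{lem:cert}, there is a radial admissible $f=\hat g$ with
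\begin{equation*}
f(0)=1,\qquad g(0)=1/v.
\end{equation*}
We write $f'(1)$ for its radial derivative on the unit circle $\mathbb{T}$.

\subsection{Local hexagonal structure}

The next lemma is a planar counterpart, for weighted points, of the uniqueness results in \cite{CCV}. Its proof needs no information on the zeros of the certificate.

\begin{lemma}\label{lem:stationary}
Let $\mu$ be a random element of $\G$ with a translation-invariant law. If the mean number of support points per unit area is at most $1/v$, then $\mu\in\Hex$ almost surely. Moreover, $f=0$ on $\mathbb{T}$ and $f'(1)=-1/3$.
\end{lemma}
\begin{proof}
For a field $F$ that is jointly stationary with $\mu$, write $\langle F\rangle=\EE\int_{[0,1)^2}F\dd\mu$. If $F$ is bounded with spectrum in a fixed compact subset of $B_1$, then testing \eqref{equ:gap} with $\kappa(\delta\,\cdot)F$ for small $\delta$ gives
\begin{equation}\label{equ:palm}
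\langle F\rangle=\EE F(0).
\end{equation}
Let $\gamma$ be the autocorrelation measure and $S$ the positive spectral measure of $\mu$. Thus, for Schwartz $h$,
\begin{equation}\label{equ:spectral}
\langle h*\mu\rangle=\int h\dd\gamma=\int\hat h\dd S,\qquad\EE|h*\mu(0)|^2=\int|\hat h|^2\dd S.
\end{equation}
By \eqref{equ:gap}, $S=\delta_0$ on $B_1$.

Step 1: The mass on the circle. Since $\langle1\rangle=1$, the Cauchy--Schwarz inequality gives $\gamma(\{0\})=\EE\sum_{x\in[0,1)^2}\mu(\{x\})^2\ge v$. Therefore
\begin{equation*}
1\le g(0)\gamma(\{0\})\le\int g\dd\gamma=\int f\dd S\le1.
\end{equation*}
Equality holds throughout. So all atoms have mass $v$, $g$ vanishes on $\supp\gamma\setminus\{0\}$, and $f$ vanishes on $\supp S\setminus\{0\}$. By the sign conditions, the gradients also vanish at these points, except possibly that of $f$ on $\mathbb{T}$. Use \eqref{equ:spectral} with $\hat h=\xi\cdot\nabla f$, that is, $h=-2g-x\cdot\nabla g$. This gives $-2=f'(1)S(\mathbb{T})$. A random translate of the lattice satisfies our hypotheses and has $S(\mathbb{T})=6$. The assertions about $f$ follow, and then $S(\mathbb{T})=6$ in general.

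Step 2: Equality in Bessel's inequality. For an arc $\alpha\subset\mathbb{T}$, take smooth $\hat h_l\to1_\alpha$ in $L^2(S)$, supported within $1/l$ of $\alpha$, and let $\psi_\alpha=\lim h_l*\mu$. A stationary field $F$ with spectrum in $B_3$ equals its convolution with a fixed Schwartz function, so $\EE\sup_{[0,1]^2}|F|^2\le C\,\EE|F(0)|^2$. Hence the limit is locally uniform in mean square. Almost surely, $\psi_\alpha$ has polynomial growth and spectrum in $\bar\alpha$.

If $\alpha$ is shorter than $\pi/3$, its diameter is less than one. Then \eqref{equ:palm} and \eqref{equ:spectral} give $\langle|\psi_\alpha|^2\rangle=\langle\psi_\alpha\rangle=S(\alpha)$, and so
\begin{equation*}
\langle|\psi_\alpha-1|^2\rangle=1-S(\alpha).
\end{equation*}
By increasing approximation, this also holds for half-open arcs of length $\pi/3$. Six such arcs partition $\mathbb{T}$, and $S(\mathbb{T})=6$. Thus $\psi_\alpha=1$ on $\supp\mu$ for each such arc, almost surely. Let a prime denote rotation by $\pi/3$. Subtracting two of these identities gives, for each shorter half-open arc $\alpha$,
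\begin{equation}\label{equ:rotate}
\psi_\alpha=\psi_{\alpha'}\quad\text{on }\supp\mu,\text{ almost surely.}
\end{equation}

Step 3: Plane waves. Let $\alpha$ have length at most $\pi/9$. The function $F=|\psi_\alpha|^2-|\psi_{\alpha'}|^2$ has spectrum in $B_{1/2}$ and vanishes on $\supp\mu$. Testing \eqref{equ:gap} with $\kappa(\delta\,\cdot)F^2$ shows that $F=0$ everywhere. The sets $\bar\alpha-\bar\alpha$ and $\bar\alpha'-\bar\alpha'$ meet only at the origin. Hence $|\psi_\alpha|^2$ is a polynomial, and by stationarity it is constant in $x$.

If this constant is nonzero, write $\psi_\alpha=|\psi_\alpha|e^{i\varphi}$. The equation $\Delta\psi_\alpha=-\psi_\alpha$ gives $\Delta\varphi=0$ and $|\nabla\varphi|=1$, so $\varphi$ is affine. Thus each $\psi_\alpha$ is zero or a plane wave with frequency in $\bar\alpha$.

By Step 2, some $\psi_\alpha$ is nonzero. Bisect $\alpha$ repeatedly, always keeping a half whose wave is nonzero. The frequency $k$ does not change, and only countably many arcs are involved. By \eqref{equ:rotate}, the waves of the rotated arcs are also nonzero, and their frequencies must be $k'$ and $k''$. Consequently $e^{i(k-k')\cdot x}$ and $e^{i(k'-k'')\cdot x}$ are constant on $\supp\mu$. The vectors $k-k'$ and $k'-k''$ generate a rotated copy of $\Lambda^*$. Therefore $\mu\le\mu_0$ for some $\mu_0\in\Hex$. Since $\int\kappa\dd\mu=\int\kappa\dd\mu_0$, we have $\mu=\mu_0$.
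\end{proof}

\begin{theorem}[Optimal rules are locally hexagonal]\label{thm:hex}
On a closed surface, take positive rules with $\eta_N\to0$ and $m_N/\dim\PP_N\to2\sqrt3/\pi$. For every neighborhood $\mathcal{U}$ of $\Hex$, the proportion of frames $o$ with $\mu_{N,o}\notin\mathcal{U}$ tends to zero.
\end{theorem}
\begin{proof}
Choose $o$ at random. By Lemma \ref{lem:limit}, every limit law of $\mu_{N,o}$ is carried by $\G$ and has at most $1/v$ support points per unit area on average. Parallel transport of $o$ along the geodesic to $\exp_o(y/t)$ preserves the measure on the frame bundle. It changes the rescaled coordinates by a translation by $y$, up to a locally uniform error $o(1)$. Hence the limit law is translation-invariant, and Lemma \ref{lem:stationary} applies.
\end{proof}

\subsection{Equal weights}

Theorem \ref{thm:hex} allows the orientation of the lattice to change from patch to patch, as it does in our construction. With equal weights, this is impossible.

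Let $\G_v$ be the compact set of $\mu\in\G$ for which $\mu/v$ is integer-valued. Take $\mu_n\in\G_v$ and $R_n\to\infty$. If $X$ is uniform in a fixed square, every limit law of $\mu_n(R_nX+\cdot)$ satisfies the hypotheses of Lemma \ref{lem:stationary}. So, in any metric for the vague topology on $\G$, the distance from $\mu_n(R_nX+\cdot)$ to $\Hex$ tends to zero locally in measure. Choose a nearest element of $\Hex$ measurably, and let $\theta_n(X)\in\R/\frac\pi3\mathbb{Z}$ be the direction of its shortest reciprocal vectors.

\begin{lemma}[A single orientation]\label{lem:single}
A subsequence of $\theta_n$ converges locally in measure to a constant.
\end{lemma}
\begin{proof}
Write $R=R_n$ and $\mu=\mu_n$, and identify angles with points of $\mathbb{T}$.

Step 1: An energy bound. Let $\kappa_R=\kappa(\cdot/R)$ and $\mu_R=\kappa_R\mu$. All atoms of $\mu$ have mass at least $v$, so for large $R$,
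\begin{equation*}
(2\pi)^{-2}\int f|\hat\mu_R|^2\dd\xi\ge g(0)v\int\kappa_R^2\dd\mu=\|\kappa_R\|_{L^2}^2.
\end{equation*}
On $B_{1-1/R}$ we have $\hat\mu_R=\hat\kappa_R$ and $f\le f(0)=1$. This ball therefore contributes at most $\|\kappa_R\|_{L^2}^2$ to the left-hand side. On $B_1\setminus B_{1-1/R}$ we have $f\le C/R$. The bound \eqref{equ:localL2} holds as before, and we conclude that
\begin{equation}\label{equ:energy}
\int_{|\xi|\ge1}|f|\,|\hat\mu_R|^2\dd\xi\le CR.
\end{equation}

Since $f'(1)<0$, there is $0<c_0<1/2$ such that $|f(\xi)|\ge c(|\xi|-1)$ for $1\le|\xi|\le1+c_0$. Choose $b\in C_c^\infty(1-c_0,1+c_0)$ with $b(1)=1$. For a real smooth $a$ on $\mathbb{T}$, define
\begin{equation*}
u_n^a(X)=\big(b(|D|)\,a(D/|D|)\,\mu_R\big)(RX),\qquad Q_n=|D|-R+1,
\end{equation*}
where $D=-i\nabla$. Then $|u_n^a(X)|\le C_a(1+|X|)^{-3}$. The multiplier $Q_n$, acting in the variable $X$, is nonnegative on the spectrum of $u_n^a$. By \eqref{equ:energy},
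\begin{equation}\label{equ:tight}
\int\overline{u_n^a}\,Q_nu_n^a\dd X\le C_a.
\end{equation}
If $a$ is supported in an arc shorter than $\pi/3$, the multiplier defining $u_n^a$ selects at most one reciprocal vector of any element of $\Hex$. Hence
\begin{equation}\label{equ:intensity}
|u_n^a|^2-\kappa^2\sum_{l=0}^5a(\theta_n+l\pi/3)^2\to0\qquad\text{in }L^1\cap L^2.
\end{equation}

Step 2: Compactness. This step is a compensated compactness argument. Let $a$ be supported in an arc of length $\pi/9$, and let $a'$ be its rotation by $\pi/3$. Put $I_n=|u_n^a|^2$ and $I_n'=|u_n^{a'}|^2$. By \eqref{equ:intensity}, $I_n-I_n'\to0$ in $L^2$.

For $K\ge1$, let $\tilde u_n$ be the part of $u_n^a$ with frequencies at which $Q_n\le K$. By \eqref{equ:tight}, $\|I_n-|\tilde u_n|^2\|_{L^1}\le CK^{-1/2}$. The spectrum of $|\tilde u_n|^2$ lies within $2K$ of the double cone $\Gamma$ of half-angle $\pi/18$ about the tangent direction at the midpoint of the arc. The same holds for $a'$ with the rotated cone $\Gamma'$, and $\Gamma\cap\Gamma'=\{0\}$.

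Choose a smooth multiplier $p$, homogeneous of degree zero, that equals $0$ in a conic neighborhood of $\Gamma$ and $1$ in a conic neighborhood of $\Gamma'$. Let $\Theta_K$ be a dilate of a fixed smooth function, equal to $0$ on $B_{C_1K}$ and to $1$ outside $B_{2C_1K}$. For a large fixed $C_1$, the operator $(p\Theta_K)(D)$ annihilates $|\tilde u_n|^2$. Mikhlin's theorem then gives
\begin{equation*}
\|(p\Theta_K)(D)I_n\|_{L^{1,\infty}}\le CK^{-1/2},\qquad\|(p\Theta_K)(D)I_n\|_{L^4}\le C,
\end{equation*}
so the $L^2$ norm is at most $CK^{-1/6}$. Applying the same argument to $1-p$ and $I_n'$, we obtain
\begin{equation*}
\limsup_{n\to\infty}\|\Theta_K(D)I_n\|_{L^2}\le CK^{-1/6}.
\end{equation*}
Thus $\{I_n\}$ is precompact in $L^2_{\rm loc}$. Finitely many of the functions $\sum_la(\cdot+l\pi/3)^2$ separate the points of $\R/\frac\pi3\mathbb{Z}$. By \eqref{equ:intensity}, a subsequence of $\theta_n$ converges locally in measure to a Borel function $\theta$.

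Step 3: Propagation along lines. We adapt the principle, due to F.~and M.~Riesz and to Forelli \cite{For}, that one-sided spectrum forces quasi-invariance. Let $u_n=u_n^1$. We use semiclassical measures with parameter $1/R_n$ \cite[Chapter 5]{Zw}. By \eqref{equ:tight} and \eqref{equ:intensity}, the measure of $\{u_n\}$ lives on $\R^2\times\mathbb{T}$ and equals
\begin{equation*}
\mm=\kappa(X)^2\dd X\,\sum_{l=0}^5\delta_{\theta(X)+l\pi/3}.
\end{equation*}
By Egorov's theorem, the measure $\mm^s$ of $\{e^{isQ_n}u_n\}$ is the image of $\mm$ under $(X,e)\mapsto(X-se,e)$. Along a further subsequence, $\{e^{-yQ_n}u_n\}$ has a measure $\mm_y$ for each rational $y>0$. By \eqref{equ:tight}, $\|e^{-yQ_n}u_n-u_n\|_{L^2}^2\le Cy$. Hence $\mm_y\to\mm$ in total variation as $y\to0$.

For a real smooth symbol $B$ of compact support, put $F_n(z)=\|\operatorname{Op}_{1/R_n}(B)e^{izQ_n}u_n\|_{L^2}^2$. The function $\log F_n$ is subharmonic and bounded above in the upper half-plane. Let $P_y$ be harmonic measure at $iy$. Then $\log F_n(iy)\le\int\log F_n\dd P_y$. For a bounded real Borel function $\ell(s)$, Jensen's inequality yields
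\begin{equation*}
e^{\int\ell\dd P_y}F_n(iy)\le\int e^{\ell(s)}F_n(s)\dd P_y(s).
\end{equation*}
Let $n\to\infty$. As $B$ is arbitrary, we get $e^{\int\ell\dd P_y}\mm_y\le\int e^{\ell(s)}\mm^s\dd P_y(s)$ as measures. Apply this with a different $\ell$ on each part of a finite Borel partition, and then take bounded pointwise limits. For every bounded Borel function $\ell(s,X,e)$, we obtain
\begin{equation}\label{equ:jensen}
\int\exp\Big(\int\ell\dd P_y(s)\Big)\dd\mm_y\le\iint e^{\ell}\dd\mm^s\dd P_y(s).
\end{equation}

Let $G$ be any Borel set of full $\mm$-measure. Take $\ell=L$ where $(X+se,e)\notin G$, and $\ell=0$ elsewhere. The right-hand side of \eqref{equ:jensen} is then the total mass of $\mm$, whatever $L$ is. Letting $L\to\infty$, we find that for $\mm_y$-almost every $(X,e)$,
\begin{equation}\label{equ:lines}
(X+se,e)\in G\quad\text{for almost every }s.
\end{equation}
By convergence in total variation, \eqref{equ:lines} also holds for $\mm$-almost every $(X,e)$.

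Step 4: Constancy. First take $G=\{(X,e):e\equiv\theta(X)\bmod\pi/3\}$. By \eqref{equ:lines}, for $X$ in a Borel set $\Omega$ of full measure, $\theta=\theta(X)$ almost everywhere on each of the three lines through $X$ with direction $\theta(X)$ modulo $\pi/3$. Now apply \eqref{equ:lines} to $G\cap(\Omega\times\mathbb{T})$. This gives a point $X_0$ such that almost every point of its three lines also belongs to $\Omega$. If $e_1,e_2$ are the directions of two of these lines, then $\theta(X_0+s_1e_1+s_2e_2)=\theta(X_0)$ for almost every $(s_1,s_2)$. Thus $\theta$ is constant almost everywhere.
\end{proof}

We can now use the familiar topological obstruction to sixfold orientational order.

\begin{theorem}[Equal weights are not optimal]\label{thm:equal}
Let $M$ be a closed surface with nonzero Euler characteristic. There is $c>0$ such that every equal-weight rule satisfying \eqref{equ:MZ} with $\eta\le c$ and $N\ge1/c$ has at least $(2\sqrt3/\pi+c)\dim\PP_N$ nodes.
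\end{theorem}
\begin{proof}
Identify $\R^2$ with $\mathbb{C}$. Let $\zeta\ge0$ be a nonzero continuous radial function of compact support. Let $k$ be a continuous function supported very near the minimal distance of $\Lambda$ and equal to one there. Define
\begin{equation*}
Z_R(\mu)=R^{-2}\int\zeta(x/R)\int k(|y-x|)(y-x)^6\dd\mu(y)\dd\mu(x).
\end{equation*}
This functional is continuous, and rotating $\mu$ by an angle $\alpha$ multiplies it by $e^{6i\alpha}$.

In the situation of Lemma \ref{lem:single}, the inner integral is bounded. Along the subsequence, it equals $c_1e^{6i\theta}+o(1)$ on the support of $\zeta(\cdot/R_n)$, outside a set of $\mu_n$-measure $o(R_n^2)$. Here $c_1\ne0$ is a constant. Hence $Z_{R_n}(\mu_n)\to c_1e^{6i\theta}\int\zeta\ne0$. It follows that there is a fixed $R$ for which $Z_R$ has no zero on $\G_v$.

Suppose that the theorem fails. By Theorem \ref{thm:lower}, there are equal-weight rules with $\eta_N\to0$ and $m_N/\dim\PP_N\to\rho_2$ along a sequence $N\to\infty$. Their rescaled weight $t^2w_j$ tends to $v$. So, by Lemma \ref{lem:limit}, every limit point of $\mu_{N,o_N}$ lies in $\G_v$. For large $N$, we therefore have $Z_R(\mu_{N,o})\ne0$ for every frame $o$.

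Pass to the oriented double cover of $M$ if necessary. By the rotation rule, $o\mapsto Z_R(\mu_{N,o})$ is a continuous, nowhere vanishing section of the sixth tensor power of the complex tangent line bundle. That bundle has degree six times the Euler characteristic, which is a contradiction.
\end{proof}

\begin{remark}
The topological hypothesis cannot be omitted. On a flat torus, the frequency lattice contains a sublattice whose basis is within $\mathcal{O}(1)$ of a basis of $(2+\epsilon)N\Lambda^*$. For large $N$, the associated equal-weight lattice rule has $\eta=0$ and $(\rho_2+\mathcal{O}(\epsilon))\dim\PP_N$ nodes.
\end{remark}

\section{Conclusions and discussions}\label{sec:concl}

The number of nodes that a small MZ constant requires is governed by a Euclidean extremal problem, whose value in dimensions $2$, $8$ and $24$ is given by the densest sphere packing. In particular, the quadrature hypotheses behind the effective maximum principle of \cite{WY} can be met on $\Sp^2$ with $(2\sqrt3/\pi+o(1))N^2$ nodes, and with no smaller leading constant. Table \ref{tab:map} summarizes the results on $\Sp^2$.

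\begin{table}[htbp]
\centering\footnotesize
\caption{Asymptotic size of the smallest positive rules on $\Sp^2$}\label{tab:map}
\begin{tabular}{|c|c|c|c|}
\hline
Accuracy & Density and weights & $m/N^2$ & Result\\\hline
$\eta\to0$, $\log(1/\eta)=o(N)$ & any analytic $J>0$ & $\to2\sqrt3/\pi$ & Theorem \ref{thm:main}\\\hline
$\eta=0$ & almost every $J$ in \eqref{equ:random} & $\ge4/3-o(1)$ & Theorem \ref{thm:cost}\\\hline
$\eta\le c$ & $J=1$, equal weights & $\ge2\sqrt3/\pi+c$ & Theorem \ref{thm:equal}\\\hline
$\eta=0$ & $J=1$ & $\ge2\sqrt3/\pi-o(1)$ & Theorem \ref{thm:lower}\\\hline
\end{tabular}
\end{table}

We have not decided whether the constant in the last row can be increased. By Theorem \ref{thm:sphere}, a proof that it can would have to distinguish exact rules from rules with error $e^{-N/\log N}$. We also do not know $\rho_q$ in other dimensions, or the best constant for a fixed $\eta\in(0,1)$. The constant in Theorem \ref{thm:equal} comes from compactness and is not explicit. Finally, the error term in Theorem \ref{thm:sphere} decays slowly, and we make no claim about savings at the moderate degrees used in current computations.

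\end{document}
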